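\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Od}{\mathcal{O}}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\Large\bf How Close Is Every Multi-Player Quantum Game}
\smallskip
\centerline{\Large\bf to Having a Coherent Equilibrium?}
\bigskip

{\bf\boldmath
Benjamin and Hayden discovered that some multi-player quantum games have `coherent' equilibria, in which everybody acts unitarily and nobody can gain by switching to any other quantum operation. We determine how far this extends to all games in their scheme: $N$ players, two actions each, and their maximally entangling gate. With payoffs in $[-1,1]$, every such game has a coherent profile from which no player can gain more than an amount that vanishes as $N$ grows. The best possible guarantee depends on the parity of $N$. For even $N$ it is $(1+o(1))\sqrt{(\ln N)/N}$. For odd $N$ it is $\sqrt N\,2^{-N/2}$, to within a factor $O(\ln N)$. It is never zero: for each $N\ge3$, an exact equilibrium may require two non-unitary players, and two always suffice.}

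\bigskip

A classical game need not have an equilibrium in pure strategies, or anything close to one. In Matching Pennies, one player wants two coins to agree and the other wants them to differ, so any deterministic choices leave somebody with a losing move that she could have reversed. Versions of this game exist for any number of players. In a quantum game the counterpart of a pure strategy is a unitary operation, and one can ask whether entanglement changes the situation.

For two players it does not. In the maximally entangled scheme of Eisert, Wilkens and Lewenstein \cite{EWL}, either player can undo the other's unitary and select the outcome she likes best \cite{comment}. The same obstruction holds with more than two actions \cite{Bolonek}. Benjamin and Hayden \cite{BH} extended the scheme to $N$ players and found that the obstruction can disappear. They exhibited unitary profiles, stable against arbitrary quantum operations, in a four-player Minority Game and a three-player Dilemma.

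Subsequent work has largely concerned particular payoff tables. The Minority equilibrium has been extended to all even $N$ \cite{minority}. Several $N$-player dilemmas have been analyzed with the players confined to two-parameter sets of unitaries \cite{restricted}. For arbitrary tables, equilibria exist once the players may randomize or use general operations \cite{existence}, and fixed-point methods for pure strategies have been considered in a different formulation \cite{KH}. We know of no earlier nontrivial guarantee, exact or approximate, for unitary profiles in arbitrary games of the scheme of Ref.~\cite{BH}. The closest results are classical. Azrieli and Shmaya \cite{AS} obtain approximate pure equilibria by random sampling, under the hypothesis that each player has little influence on anyone else's payoff. Here we will need no such hypothesis.

We first recall the scheme. A referee applies the gate
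\[
\hat J=\tfrac1{\sqrt2}\big(\hat I^{\otimes N}+i\hat\sigma_x^{\otimes N}\big)
\]
to $\ket{0\cdots0}$ and gives one qubit to each player. Each player applies a trace-preserving, completely positive map, or {\em channel}, to her qubit. The referee then applies $\hat J^\dagger$ and measures in the computational basis. We record $\ket0$ as $+1$ and $\ket1$ as $-1$, so that the outcome is a string $x\in\{\pm1\}^N$. A {\em game} is any table of payoffs $u_p(x)\in[-1,1]$, $p=1,\dots,N$.

A profile is {\em coherent} if all its channels are unitary. A player's {\em regret} is the largest increase in expected payoff that she can obtain by unilaterally switching to another channel. The regret of a profile is the largest regret of any player, so Nash equilibria are the profiles of regret zero. The quantity that interests us is
\[
\epsilon_N=\sup_{N\text{-player games}}\ \ \min_{\text{coherent profiles}}\ \text{regret}.
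\]
The minimum is attained, by compactness. The two-player obstruction, applied to Matching Pennies, gives $\epsilon_2\ge1$. We will prove the following three statements.

\begin{itemize}
\item[(A)] {\em Let $N\ge3$. Every game has an exact Nash equilibrium in which $N-2$ players act unitarily. There is a game with no exact Nash equilibrium in which $N-1$ or more do so. In particular $\epsilon_N>0$.}

\item[(B)] {\em There is an absolute constant $c>0$ such that, for all odd $N\ge3$,}
\[
\frac{c}{\ln N}\,\sqrt N\,2^{-N/2}\ \le\ \epsilon_N\ \le\ 8\sqrt N\,2^{-N/2}.
\]

\item[(C)] {\em As $N\to\infty$ through even values,}
\[
\epsilon_N=(1+o(1))\sqrt{\frac{\ln N}{N}}.
\]
\end{itemize}

For example, every game with 101 players has a coherent profile from which nobody can gain as much as $10^{-13}$.

We begin by computing the payoffs. Write $u_p=u_p^{\rm e}+u_p^{\rm o}$, where the two parts are even and odd under $x\mapsto-x$. Both take values in $[-1,1]$. Let $\rho$ be the state just before $\hat J^\dagger$. Since $\hat J\ket x=(\ket x+i\ket{-x})/\sqrt2$, the outcome $x$ has probability $\frac12(\rho_{x,x}+\rho_{-x,-x})-\operatorname{Im}\rho_{x,-x}$. The expected payoff is therefore $\Ev_p+\Od_p$, where
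\begin{equation}\label{split}
\Ev_p=\sum_x u_p^{\rm e}(x)\,\rho_{x,x},\qquad
\Od_p=-\sum_x u_p^{\rm o}(x)\operatorname{Im}\rho_{x,-x}.
\end{equation}
A player who follows her strategy with $\hat\sigma_z$ preserves every $\Ev_p$ and changes the sign of every $\Od_p$. We call this move a {\em reversal}.

Up to a global phase, every single-qubit unitary has the form
\[
\bra{x}\hat U\ket0=e^{i(tx+\phi)/2}\sqrt{\tfrac{1+ax}2},\qquad
\bra{x}\hat U\ket1=x\,e^{i(tx-\phi)/2}\sqrt{\tfrac{1-ax}2},
\]
where $x=\pm1$ labels the output, $a\in[-1,1]$, and $t,\phi$ are real. We call $a$ the {\em bias}. For a coherent profile with parameters $(a_j,t_j,\phi_j)$, put
\[
m_a(x)=\prod_j\frac{1+a_jx_j}2,\quad \chi(x)=\prod_jx_j,\quad
V=\prod_j\sqrt{1-a_j^2},\quad \Phi=\sum_j\phi_j .
\]
We write $\av{\cdot}_a$ for the average under the product distribution $m_a$, so that $\av{\cdot}_0$ is the uniform average. Let $\nu=1$ for even $N$ and $\nu=0$ for odd $N$. The amplitudes before $\hat J^\dagger$ are
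\[
\psi_x=\tfrac1{\sqrt2}\,e^{it\cdot x/2}\Big[e^{i\Phi/2}\sqrt{m_a(x)}+i\chi(x)e^{-i\Phi/2}\sqrt{m_a(-x)}\Big].
\]
Using $\sqrt{m_a(x)m_a(-x)}=2^{-N}V$, we find
\begin{align*}
\rho_{x,x}&=\tfrac12\big[m_a(x)+m_a(-x)\big]+2^{-N}V\chi(x)\sin\Phi,\\
\rho_{x,-x}&=e^{it\cdot x}\Big[\nu\,2^{-N}V-\tfrac i2\chi(-x)e^{i\Phi}m_a(x)+\tfrac i2\chi(x)e^{-i\Phi}m_a(-x)\Big].
\end{align*}
Substituting into (\ref{split}), and changing $x$ to $-x$ in the terms that contain $m_a(-x)$, gives
\begin{align}
\Ev_p&=\av{u_p^{\rm e}}_a+\nu V\sin\Phi\,\av{u_p^{\rm e}\chi}_0,\label{E}\\
\Od_p&=(-1)^N\av{u_p^{\rm o}\chi\cos(t\cdot x+\Phi)}_a-\nu V\av{u_p^{\rm o}\sin(t\cdot x)}_0.\label{O}
\end{align}
As a check, the Minority Game has $u^{\rm o}_p=0$. For $N=3$, Eq.~(\ref{E}) is the classical payoff, while for $N=4$ and $a=0$ it equals $(1-\sin\Phi)/8$, with maximum $1/4$. Both agree with Ref.~\cite{BH}.

Our lower bounds share one component, a {\em ring} of Matching Pennies in the manner of Jordan \cite{Jordan}. Player $p$ receives $\omega_px_px_{p+1}$, where indices are taken modulo $N$, $\omega_1=-1$, and all other $\omega_p$ equal $1$. Under $m_a$, her gain from changing her bias to the better of $\pm1$ is
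\begin{equation}\label{r}
r_p=|a_{p+1}|-\omega_pa_pa_{p+1}\ \ge\ |a_{p+1}|\,(1-|a_p|).
\end{equation}
The ring forces the biases to be small:
\begin{equation}\label{ring}
\text{if } r_p\le r\le\tfrac14\text{ for all }p,\text{ then }|a_p|\le2r\text{ for all }p.
\end{equation}
To see this, note that the product of all the $\omega_pa_pa_{p+1}$ is $-\prod_pa_p^2\le0$. One factor is thus non-positive, and for that factor $|a_{p+1}|\le r$. By (\ref{r}), $|a_j|\le2r\le\frac12$ implies $|a_{j+1}|\le2r$, and we continue around the ring.

We can now establish (A).

\begin{enumerate}
\item Take any game. Let players 1 and 2 replace their qubits by maximally mixed ones, and let the others apply the Hadamard gate $\hat H$. Whatever a single deviator does, one qubit is maximally mixed and uncorrelated with the rest. Hence $\rho_{x,-x}=0$ and $\Od_p=0$.

The function $u_p^{\rm e}$ is a combination of monomials $\prod_{j\in S}x_j$ with $|S|$ even. Each non-constant one has mean zero on the diagonal of $\rho$. This is immediate if $S$ contains a non-deviating member of $\{1,2\}$. Otherwise $S$ is a proper subset, whose initial state is a mixture of $\ket{0\cdots0}$ and $\ket{1\cdots1}$. It contains a non-deviating Hadamard player, whose bit is unbiased and independent of the others in each component of the mixture. Thus every payoff is $\av{u_p}_0$, with or without the deviation, and the profile is an equilibrium.

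\item For the second assertion, let $f(x)$ be $+1$ at $(1,\dots,1)$, $-1$ at $(-1,\dots,-1)$, and zero elsewhere. Consider the game
\[
u_p(x)=\tfrac12\big[\omega_px_px_{p+1}+(-1)^pf(x)\big].
\]
Suppose it has an equilibrium in which everybody is unitary except possibly player $q$, who uses a channel $\Lambda$. Put $A=\Lambda^\dagger(\hat\sigma_z)$ and define her bias as $a_q=\frac12(A_{00}-A_{11})\in[-1,1]$. Since $N\ge3$, any two qubits start in an equal mixture of $\ket{00}$ and $\ket{11}$. At least one of their owners is unitary, so $\Ev_p=\frac12\omega_pa_pa_{p+1}$ for all $p$. This formula remains valid after any player switches to a unitary.

\item The $\Od_p$ are equal up to alternating signs. They must all vanish, since otherwise some player would gain by a reversal. Now player $p$ can switch to a unitary of bias $\pm1$, followed if necessary by a reversal, and gain at least $r_p/2$. Hence all $r_p=0$, and (\ref{ring}) gives $a=0$. In particular player $q$ earns zero.

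\item Let player $q$ switch to a unitary of bias zero. Her phases give her free control of $\Phi$ and $T=\sum_jt_j$. By (\ref{E}) and (\ref{O}), her payoff is, up to a fixed sign, $2^{-N}\cos T\cos\Phi$ for odd $N$, and $2^{-N}(1+\sin\Phi)\sin T$ for even $N$. She can make either expression positive, a contradiction.
\end{enumerate}

Exact coherent equilibria can therefore be absent for any number of players. How nearly can the players approach one? Both of our upper bounds come from a single estimate. Write $x=(x_p,y)$, where $y$ lists the other players' bits, and put
\[
g_p(y)=\tfrac12\big[u_p^{\rm e}(1,y)-u_p^{\rm e}(-1,y)\big],\qquad V_p=\prod_{j\ne p}\sqrt{1-a_j^2}.
\]
The function $g_p$ is odd and $|g_p|\le1$. {\em For every game and every $a\in[-1,1]^N$, there is a coherent profile with biases $a$ in which each player $p$ has regret at most}
\begin{equation}\label{master}
(1+|a_p|)\,|\av{g_p}_a|\ +\ 2\nu V_p\ +\ 8\sqrt N\,2^{-N/2}e^{\|a\|_1/2}.
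\end{equation}
To prove this we set all $\phi_j=0$ and search over the phases $t$.

\begin{enumerate}
\item After everybody except $p$ has acted, the state is $\sum_y\ket{v_y}\ket y$, where
\[
\ket{v_y}=\tfrac1{\sqrt2}\,e^{it\cdot y/2}\Big[\sqrt{m_a(y)}\,\ket0+i\chi(y)\sqrt{m_a(-y)}\,\ket1\Big].
\]
Here sums and products run over $j\neq p$. Let player $p$ apply an arbitrary channel $\Lambda$.

\item Put $A=\Lambda^\dagger(\hat\sigma_z)$, so that $\|A\|\le1$. Apart from a term independent of $\Lambda$, the payoff $\Ev_p$ is
\[
\sum_yg_p(y)\bra{v_y}A\ket{v_y}
=\tfrac12(A_{00}-A_{11})\av{g_p}_a-V_p\,\av{g_p(y)\chi(y)}_0\operatorname{Im}A_{01}.
\]
The coefficient $\frac12(A_{00}-A_{11})$ lies in $[-1,1]$, and equals $a_p$ for her prescribed unitary. The last term has modulus at most $V_p$. It vanishes for odd $N$, because then $g_p(y)\chi(y)$ is odd. So a deviation raises $\Ev_p$ by at most the first two terms of (\ref{master}).

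\item In (\ref{split}), $x$ and $-x$ contribute equally to $\Od_p$. Therefore
\[
\Od_p=-2\operatorname{Im}\bra0\Lambda(M_p)\ket1,\qquad
M_p=\sum_yu_p^{\rm o}(1,y)\,\ket{v_y}\bra{v_{-y}}.
\]
A channel does not increase the trace norm, and the trace norm of a $2\times2$ matrix is at most $\sqrt2$ times its Hilbert--Schmidt norm. Hence $|\Od_p|\le2\sqrt2\,\|M_p\|_{\rm HS}$ for every $\Lambda$.

\item The term of $M_p$ indexed by $y$ depends on $t$ only through the factor $e^{it\cdot y}$. These factors are orthonormal when $t$ is uniform on $[0,2\pi)^N$. Also $\sum_y\|v_y\|^2=1$. Consequently
\[
\mathbb E_t\|M_p\|_{\rm HS}^2\le\sum_y\|v_y\|^2\|v_{-y}\|^2\le\max_ym_a(y)\le2^{1-N}e^{\|a\|_1}.
\]
Some $t$ thus has $\sum_p\|M_p\|_{\rm HS}^2\le2N\,2^{-N}e^{\|a\|_1}$. With this $t$ fixed, $|\Od_p|\le4\sqrt N\,2^{-N/2}e^{\|a\|_1/2}$ for every player $p$ and every channel she may use. Her gain in $\Od_p$ is at most twice this, which proves (\ref{master}).
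\end{enumerate}

For odd $N$ we take $a=0$. The first two terms of (\ref{master}) vanish, and the upper bound in (B) follows. Player $j$ simply applies $e^{it_j\hat\sigma_z/2}\hat H$. The phases are public, and a deviator may use her knowledge of all of them. They can even be chosen without reading the payoff table: by Markov's inequality, for any given game and any $K>1$, random phases give regret at most $8K\sqrt N\,2^{-N/2}$ with probability at least $1-K^{-2}$.

Could players who study the table do much better? In the worst case they cannot. To prove the lower bound in (B) we need a game in which {\em every} choice of phases leaves somebody a gain of nearly $\sqrt N\,2^{-N/2}$. The factor $2^{-N/2}$ will come from the Golay--Rudin--Shapiro construction \cite{GRS}, which gives two polynomials that cannot both be small. The factor $\sqrt N$ will come from dividing the players into teams, each sensitive to a different small set of phases. We take $N$ odd and large. The remaining values are covered by (A), after decreasing $c$.

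\begin{enumerate}
\item Let $\Pi_{1}=\ket0\bra0$ and $\Pi_{-1}=\ket1\bra1$. For $y\in\{\pm1\}^n$ define
\[
\begin{pmatrix}P(y)\\Q(y)\end{pmatrix}
=(\sqrt2\hat H\,\Pi_{y_n})\cdots(\sqrt2\hat H\,\Pi_{y_1})\begin{pmatrix}1\\1\end{pmatrix}.
\]
Each factor maps a vector with entries $\pm1$ to another such vector, so $P$ and $Q$ take the values $\pm1$. Multiply by $e^{it\cdot y}$ and average under $m_a$. The $j$th factor becomes $\sqrt2\hat H\operatorname{diag}\big(\frac{1+a_j}2e^{it_j},\frac{1-a_j}2e^{-it_j}\big)$, whose smaller singular value is $(1-|a_j|)/\sqrt2$. Hence, for all $a$ and $t$,
\begin{equation}\label{RS}
\max\big\{|\av{Pe^{it\cdot y}}_a|,\ |\av{Qe^{it\cdot y}}_a|\big\}\ge2^{-n/2}\prod_{j=1}^n(1-|a_j|).
\end{equation}

\item Put $\kappa(t)=\prod_{j=1}^k2\cos^2t_j$ on the torus $(\mathbb R/\pi\mathbb Z)^k$. {\em For large $k$ there is a list of $\lfloor k^2(e/2)^k\rfloor$ centers $\theta$ such that every $t$ satisfies}
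\begin{equation}\label{cover}
\kappa(t-\theta)\ge(e/2)^k\quad\text{\em for some center }\theta.
\end{equation}
We use Rogers' method of random coverings \cite{Rogers}. Let $h=\ln(e/2)$, and let $\mathcal C$ be the set of $t\in(-\frac\pi2,\frac\pi2)^k$ with $\ln\kappa(t)\ge kh$. This set is convex, because $\ln\cos$ is concave. It contains $[-\frac12,\frac12]^k$, because $1+\cos1>e/2$.

The function $\kappa$ is a probability density with respect to the uniform probability measure $\mu$ on the torus. Under this density, $\ln\kappa$ is a sum of $k$ independent, identically distributed variables. They have positive variance, finite third absolute moment, and mean
\[
\frac1{2\pi}\int_{-\pi}^{\pi}(1+\cos v)\ln(1+\cos v)\,dv=1-\ln2=h.
\]
By the Berry--Esseen theorem, the distribution function of the standardized sum is uniformly within $O(k^{-1/2})$ of the Gaussian one. So for suitable constants $C_0,c_0>0$, the event $kh\le\ln\kappa\le kh+C_0$ has probability at least $c_0k^{-1/2}$ under $\kappa$. The density is at most $e^{kh+C_0}$ on this event, whence $\mu(\mathcal C)\ge c_0k^{-1/2}e^{-kh-C_0}$.

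Let $\mathcal C'=(1-\frac1k)\mathcal C$. Then $\mu(\mathcal C')\ge\mu(\mathcal C)/4$, and convexity gives $\mathcal C'+[-\frac1{2k},\frac1{2k}]^k\subset\mathcal C$. It is therefore enough for the translates $\theta+\mathcal C'$ to cover the $(4k)^k$ points of a grid of spacing $\pi/(4k)$. Independent uniform centers fail to do so with probability at most
\[
(4k)^k\exp\big(-\lfloor k^2e^{kh}\rfloor\,\mu(\mathcal C')\big)\le\exp\big(k\ln(4k)-c_1k^{3/2}\big),
\]
with $c_1>0$ constant. This is less than one for large $k$.

\item We now build the game. Let $k$ be the largest integer with $k^2(e/2)^k\le N/9$. Then $k=O(\ln N)$, and maximality gives
\begin{equation}\label{size}
(e/2)^k\ge c_2N/(\ln N)^2
\end{equation}
for a constant $c_2>0$. Set aside a set $B$ of $k$ players. From the others, form disjoint teams of eight, one for each center.

Consider a team $\Gamma$ with center $\theta$. Let $R$ consist of the $n=N-8-k$ players outside $\Gamma\cup B$, and write $x=(x_\Gamma,y)$ with $y=(y_B,y_R)$. Let $w(y)$ be any of the four products of $\cos(\theta\cdot y_B)$ or $\sin(\theta\cdot y_B)$ with $P(y_R)$ or $Q(y_R)$. Define
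\[
f_w(x)=\chi(x)\times
\begin{cases}
w(y)&\text{if }x_\Gamma=(1,\dots,1),\\
w(-y)&\text{if }x_\Gamma=(-1,\dots,-1),\\
0&\text{otherwise.}
\end{cases}
\]
Since $N$ is odd, $f_w$ is an odd function. Split the team into four pairs, one for each $w$. One member of the pair has $f_p=f_w$ and the other has $f_p=-f_w$. Players in no team have $f_p=0$. The payoffs are
\[
u_p(x)=\tfrac12\big[\omega_px_px_{p+1}+f_p(x)\big].
\]

\item Take a coherent profile with regret $\epsilon$. We may assume $\epsilon\le\sqrt N\,2^{-N/2}$. By (\ref{O}), the members of the pair $(\Gamma,w)$ have
\[
\Od_p=\mp\tfrac12\operatorname{Re}\big[m_+e^{i(\Phi+T_\Gamma)}W_++m_-e^{i(\Phi-T_\Gamma)}W_-\big],
\]
where
\[
m_\pm=\prod_{j\in\Gamma}\frac{1\pm a_j}2,\qquad T_\Gamma=\sum_{j\in\Gamma}t_j,\qquad W_\pm=\av{w(\pm y)e^{it\cdot y}}_a .
\]
By changing only her two phases, either member can set $\Phi\pm T_\Gamma$ as she pleases. This leaves $m_\pm$, $W_\pm$ and $\Ev_p$ unchanged, and lets her raise $\Od_p$ to $\frac12(m_+|W_+|+m_-|W_-|)$. One of the two members currently has $\Od_p\le0$. Hence, for both of them,
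\begin{equation}\label{pair}
|\Od_p|\le\tfrac12\big(m_+|W_+|+m_-|W_-|\big)\le\epsilon .
\end{equation}

\item Any player can switch to bias $\pm1$, add a reversal if necessary, and gain at least $r_p/2-|\Od_p|$. Thus $r_p\le4\epsilon$ for all $p$, and (\ref{ring}) gives $|a_p|\le8\epsilon$. In particular $\prod_j(1-|a_j|)\ge1-8N\epsilon\ge\frac12$.

\item Choose a team whose center satisfies (\ref{cover}) for the phases $t_B$. Then
\[
\big|\av{e^{i(t_B-\theta)\cdot y_B}}_a\big|
=\prod_{j\in B}\big|\cos(t_j-\theta_j)+ia_j\sin(t_j-\theta_j)\big|\ge2^{-k/2}(e/2)^{k/2}.
\]
So one of $\av{\cos(\theta\cdot y_B)e^{it_B\cdot y_B}}_a$ and $\av{\sin(\theta\cdot y_B)e^{it_B\cdot y_B}}_a$ has modulus at least half of the right-hand side. The average $W_+$ factorizes over $B$ and $R$. Using (\ref{RS}) on $R$, we find a pair in this team for which (\ref{pair}) gives
\[
\epsilon\ge\tfrac12m_+|W_+|\ge2^{-10}\,2^{-(n+k)/2}(e/2)^{k/2}\prod_j(1-|a_j|)\ge2^{-7}\,2^{-N/2}(e/2)^{k/2}.
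\]
With (\ref{size}), this completes the proof of (B).
\end{enumerate}

For even $N$ the choice $a=0$ fails, because of the term $V\sin\Phi$ in (\ref{E}). When everybody is unbiased, any single player can dictate the parity of the outcome. This is the very effect that allows an even number of Minority players to avoid a tie. But if two players disagree about the parity, it returns them to the two-player situation. The others can suppress the effect only by becoming biased, and the ring penalizes bias. The following game makes this precise and proves the lower bound in (C).

\begin{enumerate}
\item Let $N$ be even and large, and put $\eta=1/\ln N$. Take
\[
u_p(x)=(1-\eta)\,\omega_px_px_{p+1}+\eta\,\xi_p\chi(x),
\]
where $\xi_1=1$, $\xi_2=-1$, and all other $\xi_p$ are zero. These payoffs are even. By (\ref{E}), a coherent profile pays
\[
(1-\eta)\,\omega_pa_pa_{p+1}+\eta\,\xi_p\Big(\prod_ja_j+V\sin\Phi\Big).
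\]
Let its regret be $\epsilon$. We may assume $\epsilon\le\sqrt{(\ln N)/N}$.

\item One of players 1 and 2 has $\xi_p\sin\Phi\le0$, and can make this quantity $1$ by changing $\phi_p$. Hence $\eta V\le\epsilon$, and so
\[
\ln(1/V)\ge\tfrac12\ln N-\tfrac32\ln\ln N .
\]

\item Deviations to bias $\pm1$ show that $(1-\eta)r_p\le\epsilon$ for $p\ge3$, and $(1-\eta)r_p\le\epsilon+2\eta$ for $p=1,2$. By (\ref{ring}), all the biases are $O(\eta)$. Then (\ref{r}) improves this to $|a_{p+1}|\le(1+o(1))\epsilon$ for $p\ge3$. Therefore
\[
\ln(1/V)=-\tfrac12\sum_j\ln(1-a_j^2)\le(1+o(1))\tfrac12N\epsilon^2+o(1).
\]
Comparison with step 2 gives $\epsilon\ge(1-o(1))\sqrt{(\ln N)/N}$.
\end{enumerate}

It remains to show that no game is asymptotically worse than this one. In view of (\ref{master}), we need biases that make every $V_p$ small while keeping all $N$ averages $\av{g_p}_a$ near zero. This is a nonlinear balancing problem, in the spirit of Spencer's theorem \cite{Spencer}. Discrepancy has been linked to classical approximate equilibria in Refs.~\cite{AS,AB}, and Hollender {\it et al.} \cite{HMMS} have applied the Borsuk--Ulam theorem to the discrepancy of non-additive functions. We use the same theorem, in the form that every continuous odd map from the $N$-dimensional sphere to $\mathbb R^N$ has a zero. It will make almost all the players' incentives equal, and an entropy bound will show that their common value is small. Fix any game with $N$ even and large. All estimates below are uniform in the game.

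\begin{enumerate}
\item We first choose a sphere of candidate biases. Let $\mathcal H=\{b\in\mathbb R^N:\sum_jb_j=0\}$. For a unit vector $b\in\mathcal H$, put $a_j=\tanh(\tau b_j)$. Since $b$ has at least two nonzero entries, each $V_p$ decreases strictly from $1$ to $0$ as $\tau$ runs from $0$ to $\infty$. There is thus a unique $\tau$ for which
\[
\max_pV_p=N^{-1/2},
\]
and by strict monotonicity it depends continuously on $b$. The resulting map $b\mapsto a(b)$ is continuous and odd.

\item The relative entropy of $m_a$ with respect to the uniform distribution is $\sum_jd(a_j)$, where $d(v)=\sum_{l\ge1}v^{2l}/(2l(2l-1))$. The series shows that
\[
v^2/2\le d(v)\le\min\big\{\ln2,\ -\tfrac12\ln(1-v^2)\big\}.
\]
Use the bound $\ln2$ for a player who attains $\max_pV_p$, and the other bound for everybody else. Every candidate then has relative entropy at most
\[
D=\tfrac12\ln N+\ln2,\qquad\text{and hence}\qquad\|a\|_1\le\sqrt{2DN}.
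\]

\item Divide the players into $L=\lceil\ln N\rceil$ nonempty blocks, each of size at most $\lceil N/L\rceil$. Starting from $(1,\dots,1)$, change the signs of the blocks one after another, and run through the list twice. This produces $2L$ vertices $\zeta\in\{\pm1\}^N$. Joining consecutive vertices gives a closed polygon in $[-1,1]^N$ that avoids the origin. We parametrize it by the unit circle so that $\gamma(-z)=-\gamma(z)$. For any point $\gamma$ of the polygon, the nearer end $\zeta$ of its edge satisfies $\zeta_p\gamma_p\ge0$ for all $p$, and $\zeta_p\gamma_p=1$ outside a single block.

\item Let $\beta=\sqrt{2(D+\ln(2L))/N}$. For independent uniform signs $s_p$, and any fixed $\zeta$ and outcome $x$, the mean of $\exp(\beta\sum_p\zeta_ps_pg_p)$ is $\prod_p\cosh(\beta g_p)\le e^{\beta^2N/2}$. We can therefore fix signs $s_p$ such that
\[
\sum_\zeta\Big\langle\exp\Big(\beta\sum_p\zeta_ps_pg_p\Big)\Big\rangle_0\le2L\,e^{\beta^2N/2}.
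\]
By Jensen's inequality, a distribution $m_a$ of relative entropy at most $D$ obeys $\av{G}_a\le D+\ln\av{e^G}_0$ for every real function $G$. Hence, for {\em every} candidate $a$ and every vertex $\zeta$,
\begin{equation}\label{entropy}
\sum_p\zeta_ps_p\av{g_p}_a\le\frac{D+\ln(2L)}\beta+\frac{\beta N}2=\sqrt{2N(D+\ln(2L))}.
\end{equation}

\item The unit sphere of $\mathcal H\oplus\mathbb R^2$ has dimension $N$. Map its point $(b,z)$ to the vector in $\mathbb R^N$ with components
\[
|b|\,s_p(1+|a_p|)\av{g_p}_a-|z|\,\gamma_p(z/|z|),\qquad a=a(b/|b|),
\]
reading a term as zero when its prefactor $|b|$ or $|z|$ vanishes. This map is continuous. It is odd, because $g_p$ is odd and so $\av{g_p}_{-a}=-\av{g_p}_a$. It therefore has a zero, and there $b\ne0$, since the polygon avoids the origin. We obtain a candidate $a$, a number $\lambda\ge0$ and a point $\gamma$ of the polygon such that
\begin{equation}\label{equal}
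s_p(1+|a_p|)\av{g_p}_a=\lambda\gamma_p\qquad\text{for all }p.
\end{equation}

\item Let $\zeta$ be the vertex associated with $\gamma$ in step 3. Since $1/(1+|a_p|)\ge1-|a_p|$,
\[
\sum_p\zeta_ps_p\av{g_p}_a=\lambda\sum_p\frac{\zeta_p\gamma_p}{1+|a_p|}\ge\lambda\Big(N-\lceil N/L\rceil-\sqrt{2DN}\Big).
\]
Together with (\ref{entropy}), this gives $\lambda\le(1+o(1))\sqrt{(\ln N)/N}$.

Now apply (\ref{master}) to these biases. By (\ref{equal}), its first term is at most $\lambda$. By step 1, its second is at most $2N^{-1/2}$. By step 2, its third is at most $2^{-N/2+o(N)}$. This proves (C).
\end{enumerate}

To conclude, the coherent equilibria that Benjamin and Hayden found in particular games exist approximately in every large game of their scheme. Classical pure strategies have no such property, since in the ring game every deterministic profile has regret $2$. The error is exponentially small for an odd number of players, and only polynomially small in the worst case for an even number. This reverses the pattern of the Minority Game, where even $N$ is the favorable case, although the same interference term is responsible for both.

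Our results concern stability, and do not promise good payoffs. The profile we construct for odd $N$ pays each player the average of her payoff table, to within $4\sqrt N\,2^{-N/2}$. The even case is determined up to a factor $1+o(1)$. In the odd case a factor of order $\ln N$ separates our bounds, and we do not know whether $\epsilon_N$ is of order exactly $\sqrt N\,2^{-N/2}$.

\end{document}
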